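# Multiple Threshold Schemes for Non-Uniform Secrets Under the Weak Secure Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several independent secrets are to be shared among $N$ participants, each with its own threshold, so that a coalition below a threshold learns nothing about any single secret of that threshold. The known optimal schemes for this weak secure condition use uniform secrets. We ask what the shares and the dealer's randomness cost when the distribution of the secrets is prescribed. Each secret is a block of $L$ letters from a given memoryless source on a finite alphabet, all thresholds are at least two, decoding and secrecy are exact, and lengths are measured by entropy.

We determine both costs per letter, in the limit of large $L$, for every structure and all such sources. They are explicit functions of the Shannon entropies of the sources and of their Rényi entropies of orders $g/(g+1)$, where $g\ge0$ is a difference of two thresholds. Each of these orders does occur. The lower bounds hold for every $L$, and one scheme meets both within $O(\sqrt L\log L)$. Under the strong secure condition, by contrast, only the alphabet sizes matter.

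The converse changes the distribution of one secret per threshold without changing the distribution of any share. The scheme lets rare values of one secret leak information about another, and then cancels the leak exactly by rewriting a bounded number of letters.

## I. Introduction

In a threshold scheme [1], a dealer gives a share of a secret to each of $N$ participants, so that any $t$ of them recover the secret and fewer learn nothing. The two basic costs are the length of the shares and the randomness used by the dealer.

For one secret, bias does not change these costs. Blundo, De Santis and Vaccaro [2] observed that a perfect scheme remains perfect when the distribution of the secret is changed. A share must therefore have entropy at least the logarithm of the number of possible secrets.

For several secrets there are two notions of secrecy. The strong secure condition hides jointly all the secrets that a coalition cannot decode, and then separate sharing is optimal [3]. The weak secure condition hides them one at a time, and permits shorter shares [4], [5]. Wu, Liu and Kang [6] studied it for arbitrary arrays of thresholds. They determined the optimal average information ratio and both randomness ratios, and found the information ratio in three cases. Their infima range over all distributions of independent secrets, and their schemes use uniform ones. The related model of weakly secure multilevel diversity coding [7] also assumes uniform messages.

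Uniformity matters here, because the saving comes from using secrets as keys for one another. The difficulty is already visible for all-or-nothing transforms [8], in which $N$ secrets are shared with threshold $N$. Esfahani and Stinson [9] showed that a combinatorial transform is perfectly secure only for equiprobable inputs, and Gu et al. [10] bounded its leakage for independent biased inputs. Rassouli, Rosas and Gündüz [11] studied a single output that is independent of each entry of a non-uniform data set. We know of no work that determines the cost of exact weak secrecy for biased secrets. Compressing the secrets first does not settle the question, since a secret must stay hidden even when it takes a rare value.

In this paper we determine this cost for independent memoryless sources and long blocks. The answer depends on more than alphabet sizes and Shannon entropies. For example, take thresholds $(3,3,3,3,2,2)$. Let the first five secrets be strings of uniform bytes, and let the last be a string of bits with law $(\theta,1-\theta)$, where $0<\theta<1$. The optimal share entropy is
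$$16+\tfrac23\log_2\big(\sqrt\theta+\sqrt{1-\theta}\big)$$
bits per letter. The second term is one third of the Rényi entropy of order $1/2$.

Section II gives the model and the tools. Theorem 1 in Section III gives the optimal share length. Theorem 2 in Section IV gives the optimal randomness and shows that the two optima are approached together. The longer proofs are in the appendices.

## II. Problem formulation

### A. System model

We use the notation of [6]. A structure $(N,\mathcal T)$ has thresholds $N\ge t_1>\dots>t_K\ge2$. Here $\mathcal T=(T_1,\dots,T_K)$, and $T_k$ consists of $|T_k|\ge1$ copies of $t_k$. The secrets $\mathcal S_k=(S_{k,1},\dots,S_{k,|T_k|})$ form *level* $k$. We write $[n]=\{1,\dots,n\}$, $[k:K]=\{k,\dots,K\}$ and $c^+=\max(c,0)$.

For each secret we are given a source $X_{k,j}$. Its law $p_{k,j}$ is positive on a finite alphabet $\mathcal X_{k,j}$ with at least two letters. Let $\mathbf p=(p_{k,j})$.

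**Definition 1 (Scheme for Prescribed Sources).** An $(N,\mathcal T,\mathbf p)$ scheme of block length $L$ is a joint distribution of the secrets and of finite-valued shares $P_1,\dots,P_N$ with the following properties.

1. The secrets are independent, and $S_{k,j}$ has the product law $p_{k,j}^L$.
2. The decodable condition: $H(\mathcal S_k|P_A)=0$ whenever $|A|\ge t_k$.
3. The weak secure condition: $I(S_{k,j};P_A)=0$ for every $j$ whenever $|A|<t_k$.

The strong secure condition replaces the last item by $I(\mathcal S_{[k]};P_A)=0$ for $|A|<t_k$. Unless stated otherwise, a scheme satisfies the weak condition.

Let $H_{\min}$ and $H_{\rm av}$ be the minimum and the average of the entropies $H(X_{k,j})$. The four ratios of [6] become
$$\sigma=\frac{\max_iH(P_i)}{LH_{\min}},\qquad \tilde\sigma=\frac{\sum_iH(P_i)}{NLH_{\rm av}},$$
$$\tau=\frac{H(P_{[N]})-H(\mathcal S_{[K]})}{LH_{\min}},\qquad \tilde\tau=\frac{H(P_{[N]})-H(\mathcal S_{[K]})}{LH_{\rm av}}.$$
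A subscript $N,\mathcal T,\mathbf p$ denotes the infimum over all $L$ and all $(N,\mathcal T,\mathbf p)$ schemes.

To state the answer, let $H_\alpha(X)=\frac1{1-\alpha}\log\sum_xp(x)^\alpha$ be the Rényi entropy. Thus $H_0(X)=\log|\mathcal X|$, and $H_1=H$ by continuity. Put
$$s_k=\sum_jH(X_{k,j}),\qquad m_k=\max_jH(X_{k,j}).$$

**Definition 2 (Cost Functions).** For $0\le\beta\le1/t_k$, let $\alpha=\frac{1-t_k\beta}{1-(t_k-1)\beta}$ and
$$F_k(\beta)=\max_{i,j\in[|T_k|]}\begin{cases}\beta\,[s_k-H(X_{k,i})+H_0(X_{k,i})]+(1-t_k\beta)H_0(X_{k,i}),&j=i,\\[2pt] \beta\,[s_k-H(X_{k,i})+H_\alpha(X_{k,i})]+(1-t_k\beta)H(X_{k,j}),&j\ne i.\end{cases}\tag{1}$$
Let $\mathcal B_k$ be the set of vectors $(\beta_1,\dots,\beta_k)$ with $0\le\beta_1\le\dots\le\beta_k$ and $\beta_l\le1/t_l$ for all $l$. We set $\beta_0=0$. For $u\ge0$, let $V_0(u)=0$ and
$$V_k(u)=\max_{\beta\in\mathcal B_k}\Big\{\sum_{l\in[k]}F_l(\beta_l)-\beta_ku\Big\}.\tag{2}$$
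Finally, let $\Phi_k(c)=\min\{u\ge0:\ u+(t_k-1)V_{k-1}(u)\ge c\}$, and define
$$u_K^*=0,\qquad u_{k-1}^*=\Phi_k\big(u_k^*+(t_k-1)V_k(u_k^*)-s_k+m_k\big)\quad(k=K,\dots,1).\tag{3}$$

Each $V_k$ is continuous and non-negative. Hence $\Phi_k(c)$ exists, and its defining inequality is an equality whenever $\Phi_k(c)>0$. We will show that the optimal share length per letter is $V_K(0)$ and the optimal randomness per letter is $u_0^*$.

The function $F_k$ comes from changing the law of one secret. A *tilt* of level $k$ is a pair $(i,\hat p)$, where $i\in[|T_k|]$ and $\hat p$ is a distribution on $\mathcal X_{k,i}^L$. Its *load* is the pair
$$\hat s=s_k-H(X_{k,i})+\frac{H(\hat p)}L,\qquad \hat m=\max\Big\{\frac{H(\hat p)}L,\ \max_{j\ne i}H(X_{k,j})-\frac{D(\hat p\|p_{k,i}^L)}L\Big\}.\tag{4}$$
The second entry of the maximum is omitted if $|T_k|=1$. A *trivial* tilt has $\hat p=p_{k,i}^L$, and its load is $(s_k,m_k)$.

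**Lemma 1 (Variational Form).** For every $L$, the value $F_k(\beta)$ is the maximum of $\beta\hat s+(1-t_k\beta)\hat m$ over all tilts of level $k$.

*Proof.* The first entry of $\hat m$ gives the case $j=i$ of (1), with $\hat p$ uniform. For the second entry we use the standard variational formula for Rényi entropy. Let $p_\alpha$ be the distribution proportional to $(p_{k,i}^L)^\alpha$. Expanding the definitions gives
$$\beta H(\hat p)-(1-t_k\beta)D(\hat p\|p_{k,i}^L)=\beta LH_\alpha(X_{k,i})-(1-(t_k-1)\beta)D(\hat p\|p_\alpha).$$
The maximum is attained at $\hat p=p_\alpha$, and it gives the case $j\ne i$. ∎

**Remark 1.** By Lemma 1, $F_k$ is convex, so the maximum in (2) is attained at a vertex of $\mathcal B_k$. At a vertex, $\beta_l\in\{0,1/t_1,\dots,1/t_l\}$ for each $l$. The choice $\beta_l=1/t_a$ gives the order $\alpha=g/(g+1)$ with $g=t_a-t_l$. Thus (2) and (3) are finite formulas. They do not depend on $N$.

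### B. Lower bound

For any joint distribution of secrets and shares, let $h_a$ be the average of $H(P_A)$ over all sets of size $a$. Put $h_0=0$ and $h_{N+1}=h_N$. We call the numbers $\lambda_a=2h_a-h_{a-1}-h_{a+1}$, $a\in[N]$, the *layers* of the distribution. Summing twice gives
$$h_b=\sum_{a\in[N]}\min(a,b)\lambda_a.\tag{5}$$

**Lemma 2 (Layer-Bound).** If a distribution satisfies the decodable condition, then its layers are non-negative, and for all $k$ and $j$,
$$\lambda_{t_k}\ge\min_{|A|=t_k-1}H(S_{k,j}|P_A),\tag{6}$$
$$\sum_{a\le t_k}a\lambda_a\ge H(\mathcal S_{[k:K]}).\tag{7}$$

*Proof.* We average Shannon-type inequalities over the participants. See Appendix A-A. ∎

**Remark 2.** Non-negativity is the concavity behind Han's inequality [12]. Bounds (6) and (7) are averaged forms of Lemma 1 of [6] and of a step in the proof of their threshold-sum-difference-bound. We state them without a secrecy assumption, because we will apply them to distributions that are not secure.

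**Lemma 3 (Tilting).** Take an $(N,\mathcal T,\mathbf p)$ scheme and, for each level $l$, a tilt with load $(\hat s_l,\hat m_l)$. There is a distribution $\mathsf Q$ that satisfies the decodable condition and has the following properties.

1. The secrets are independent under $\mathsf Q$, and $H_{\mathsf Q}(\mathcal S_l)=L\hat s_l$ for all $l$.
2. The layers of $\mathsf Q$ satisfy $\lambda_{t_l}\ge L\hat m_l$ for all $l$.
3. If the tilts of all levels $l>k$ are trivial, then any $t_k-1$ shares have the same joint law under $\mathsf Q$ as in the scheme.

*Proof.* We reweight the scheme one level at a time, starting from the smallest threshold. See Appendix A-B. ∎

**Remark 3.** For a single secret this is the argument of [2]. With several secrets in a level, tilting one may expose the others. The exposure is at most the divergence of the tilt, which explains the second entry of $\hat m$.

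### C. Linear scheme and correction

Fix a prime $q>2^N|\mathcal T|$ and let $\mathbb F=\mathbb F_q$. In the constructions, logarithms are to base $q$. Shamir's scheme [1] shares a string of $n$ symbols of $\mathbb F$ using shares of $n$ symbols and $(t-1)n$ fresh random symbols. Any $t$ shares determine the string, and any $t-1$ shares are uniform whatever the string is.

Our building block stores part of its input in a buffer $U$, which will be carried by the levels with smaller thresholds. It also offers a buffer $U'$ to the levels with larger thresholds.

**Lemma 4 (Linear Block).** Let $t=t_k$ and $n=|T_k|$. Suppose that non-negative integers satisfy $\sum_{j\in[n]}\ell_j+u'=u+tx+(t-1)y$. Then there is a linear map
$$(Z_1,\dots,Z_n,U')\mapsto(U,Y_1,\dots,Y_N),$$
with $Z_j\in\mathbb F^{\ell_j}$, $U'\in\mathbb F^{u'}$, $U\in\mathbb F^u$ and $Y_i\in\mathbb F^{x+y}$, such that:

1. for $|A|=t$, the pair $(U,Y_A)$ determines the input;
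2. for $|A|=t-1$ and every $j$, the image of the map from the input to $(U,Y_A,Z_j)$ has codimension $(\ell_j-x)^+$.

*Proof.* We combine two Reed–Solomon codes with a generic change of basis. See Appendix A-C. ∎

**Remark 4.** The idea of replacing the keys of one level by data of another appears in [6] and [7]. Here we also allow $\ell_j>x$, in which case the block leaks $\ell_j-x$ symbols of $Z_j$.

The next lemma will remove this leak. We say that $\mu$ is *$\epsilon$-close* to $\rho$ if $|\mu(w)-\rho(w)|\le\epsilon\rho(w)$ for all $w$.

Consider words made of $v$ blocks, where block $b$ has $n_b$ letters and $1\le n_b\le n$. Under a reference law $\rho$, all letters are independent, and the letters of each block have a common positive law on a finite alphabet. A *rewrite* $e=(l_b,c_b)_{b\in[v]}$ replaces the letter in position $l_b$ of block $b$ by $c_b$, for every $b$. Let $\omega$ be the law of $e$ under which all components are independent, $l_b$ is uniform, and $c_b$ has the reference law of a letter of block $b$. A subscript $G\subseteq[v]$ denotes restriction to the blocks in $G$.

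**Lemma 5 (Correction).** Let $\mathcal D$ be a family of subsets of $[v]$ that is closed under taking subsets. Let $\gamma=(v+3)2^v$ and suppose that $(2n)^\gamma\epsilon\le1/2$. Let $\mu$ and $\nu$ be laws of words such that $\mu_G$ and $\nu_G$ are $\epsilon$-close to $\rho_G$ for every $G\in\mathcal D$.

Then there is a conditional law $\omega(e)(1+g(\tilde w,e))$ of a rewrite given a word $\tilde w$, with $|g|\le(2n)^\gamma\epsilon$, that has the following property. If $\tilde W\sim\mu$ and $W$ is the rewritten word, then $W_G\sim\nu_G$ for every $G\in\mathcal D$.

*Proof.* We repair the marginals in order of size, using a martingale decomposition of each error. See Appendix A-D. ∎

**Remark 5.** Repairing almost independent distributions one component at a time is an idea from [13] and [14], where the change is measured in total variation. We need a change of only one letter per block, so that a short label suffices to undo it.

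## III. (Average) information ratio

### A. Converse

The following bound is stated for every $k$ because the randomness bound needs it. The share length needs only $k=K$.

**Lemma 6 (Rényi-Bound).** Take an $(N,\mathcal T,\mathbf p)$ scheme of block length $L$, an index $k\in[K]$ and a vector $\beta\in\mathcal B_k$. There are numbers $\lambda_1,\dots,\lambda_N\ge0$ such that $\lambda_{t_l}\ge Lm_l$ for $l>k$, and the averages $h_b$ of the scheme satisfy (5) for all $b<t_k$. Moreover, the quantities
$$r=\sum_{a\ge t_k}\lambda_a,\qquad u=\sum_{a<t_k}a\lambda_a-L\sum_{l>k}s_l$$
satisfy $u\ge0$ and
$$r+\beta_ku\ge L\sum_{l\in[k]}F_l(\beta_l).\tag{8}$$

*Proof.* The $\lambda_a$ are the layers of a tilted distribution. See Appendix B-A. ∎

**Corollary 1.** Every $(N,\mathcal T,\mathbf p)$ scheme of block length $L$ satisfies $\frac1N\sum_iH(P_i)\ge LV_K(0)$.

*Proof.* Apply Lemma 6 with $k=K$ and a vector $\beta$ that attains $V_K(0)$. Since $t_K\ge2$, we have $h_1=\sum_a\lambda_a$. This is at least $r+\beta_Ku$, because $a\beta_K\le1$ for $a<t_K$. ∎

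### B. Achievability

The scheme treats the levels in the order $K,\dots,1$. The value $V_k(u)$ is the share length per letter reserved for levels $1,\dots,k$ when they are offered a buffer of $u$ symbols per letter. The next lemma shows that this reserve covers every load.

**Lemma 7 (One Step).** Let $u\ge0$, let $(\hat s,\hat m)$ be the load of a tilt of level $k$, and put
$$u'=\Phi_k\big(u+(t_k-1)V_k(u)-\hat s+\hat m\big).$$
There are real numbers $x\ge\hat m$ and $y\ge0$ such that
$$V_k(u)=x+y+V_{k-1}(u'),\qquad \hat s+u'=u+t_kx+(t_k-1)y.\tag{9}$$

*Proof.* We solve (9) for $x$ and $y$ and check the signs using (2). See Appendix B-B. ∎

**Lemma 8 (Construction).** Fix $(N,\mathcal T,\mathbf p)$. For all sufficiently large $L$, there is an $(N,\mathcal T,\mathbf p)$ scheme of block length $L$ with
$$\max_iH(P_i)\le LV_K(0)+O(\sqrt L\log L),\tag{10}$$
$$H(P_{[N]})-H(\mathcal S_{[K]})\le Lu_0^*+O(\sqrt L\log L).\tag{11}$$

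*Proof.* The secrets of each level are compressed and passed through a linear block, whose dimensions are chosen by Lemma 7 from the compressed lengths. Lemma 5 makes the secrecy exact. The lengths and the rewrite are recorded in a short label, which is shared at the threshold of that level. An event of very small probability is left over and is handled by Shamir's scheme. The full proof is in Appendix B-C. ∎

**Theorem 1.** For every structure $(N,\mathcal T)$ and all independent memoryless sources $\mathbf p$ as in Section II-A, under the weak secure condition,
$$\sigma_{N,\mathcal T,\mathbf p}=\frac{V_K(0)}{H_{\min}},\qquad \tilde\sigma_{N,\mathcal T,\mathbf p}=\frac{V_K(0)}{H_{\rm av}}.$$

*Proof.* Combine Corollary 1 with (10), and let $L\to\infty$. ∎

**Example 1.** Let $N\ge t\ge3$. Take $t+1$ secrets of threshold $t$ and two secrets of threshold $2$. One source of threshold $2$ is an arbitrary $X$, and all the other sources are uniform with entropy $b\ge3H_0(X)$. With $\alpha=\frac{t-2}{t-1}$, formula (1) gives
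$$F_1(0)=F_2(0)=b,\qquad F_1(1/t)=b+\frac bt,$$
$$F_2(1/t)=b-\frac bt+\frac{H_\alpha(X)}t\ \ge\ F_2(1/2)=\frac{b+H_0(X)}2.$$
Therefore
$$V_2(0)=2b+\frac1tH_{\frac{t-2}{t-1}}(X).$$
Every order $g/(g+1)$ with $g\ge1$ thus occurs, and order $0$ occurs already for a single secret. The example of the introduction has $t=3$ and $b=8$ bits.

**Remark 6.** In Example 1, let $X$ be ternary with entropy one bit, and then replace it by a fair bit. The Shannon entropies of the secrets stay the same, but the optimum strictly decreases. Hence no bound that depends on the secrets only through their Shannon entropies can be tight for all sources.

**Remark 7.** Theorem 1 also covers the case in which the designer chooses the sources. A trivial tilt gives $F_k(\beta)\ge H_{\min}(1+\beta(|T_k|-t_k))$, and (1) shows that equality holds for uniform sources of equal size. The infimum over $\mathbf p$, which is the ratio studied in [6], is therefore
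$$\sigma_{N,\mathcal T}=K+\max_{\beta\in\mathcal B_K}\sum_{k\in[K]}\beta_k(|T_k|-t_k).$$
This agrees with the three cases solved there and includes the remaining ones.

## IV. (Average) randomness ratio

### A. Converse

Any $t_k-1$ shares have the same law whether or not a secret of level $k$ takes a rare value. Space reserved for rare values must therefore look occupied on typical values too. The recursion (3) measures how much of this space cannot be filled with other secrets.

**Lemma 9 (Randomness-Bound).** Every $(N,\mathcal T,\mathbf p)$ scheme of block length $L$ satisfies
$$H(P_{[N]})-H(\mathcal S_{[K]})\ge Lu_0^*.$$

*Proof.* We bound $h_{t_k-1}$ by downward induction on $k$, applying Lemma 6 with a new choice of tilts at each step. See Appendix C. ∎

### B. Achievability

The scheme of Lemma 8 already meets this bound, so there is no asymptotic trade-off between the two costs.

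**Theorem 2.** For every structure $(N,\mathcal T)$ and all independent memoryless sources $\mathbf p$ as in Section II-A, under the weak secure condition,
$$\tau_{N,\mathcal T,\mathbf p}=\frac{u_0^*}{H_{\min}},\qquad \tilde\tau_{N,\mathcal T,\mathbf p}=\frac{u_0^*}{H_{\rm av}}.$$
One sequence of schemes approaches the infima of all four ratios as $L\to\infty$.

*Proof.* Combine Lemma 9 with (11). The same schemes satisfy (10). ∎

**Corollary 2 (One Threshold).** Let $X_1,\dots,X_n$ all have threshold $t$. The optimal share length per letter is
$$R=\max\Big\{\max_iH_0(X_i),\ \frac1t\max_i\Big(H_0(X_i)+\sum_{j\ne i}H(X_j)\Big)\Big\},$$
and the optimal randomness per letter is $\big((t-1)R+\max_jH(X_j)-\sum_jH(X_j)\big)^+$.

*Proof.* We have $V_1(0)=\max\{F_1(0),F_1(1/t)\}$ and $\Phi_1(c)=c^+$. ∎

**Remark 8.** The second term of $R$ says that all secrets but one may be compressed. For $n=t=N$ copies of a source $X$, Corollary 2 describes a randomized all-or-nothing transform with perfect secrecy. Its outputs need entropy $H_0(X)$ per letter, and its randomness is $(N-1)(H_0(X)-H(X))$ per letter.

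With several thresholds, intermediate orders enter the randomness as well. In Example 1 we have $V_1(u)=b+(b-u)^+/t$, and (3) gives $u_0^*=(H_\alpha(X)/t-H(X))^+$.

**Corollary 3 (Strong Secure).** Let $a_k=\sum_jH_0(X_{k,j})$. Under the strong secure condition, the optimal share length per letter is $\sum_ka_k$, and the optimal randomness per letter is $\sum_k(t_k-1)a_k$.

*Proof.* A strongly secure scheme is weakly secure when each level is regarded as one secret. For that structure, $F_k(\beta)=(1-(t_k-1)\beta)a_k$. Hence $V_k(u)=\sum_{l\le k}a_l$ and $u_{k-1}^*=u_k^*+(t_k-1)a_k$. Corollary 1 and Lemma 9 give the lower bounds, and separate Shamir schemes attain them as $L\to\infty$. ∎

**Remark 9.** Corollary 3 is included for comparison. It also follows from the argument of [2] together with the known bounds for the strong condition [3], [6].

## V. Conclusions and future direction

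Table I lists the optimal costs for independent memoryless sources.

**Table I. Optimal costs per letter as $L\to\infty$**

| | strong | weak |
|---|---|---|
| share entropy | $\sum_{k,j}H_0(X_{k,j})$ | $V_K(0)$ |
| randomness | $\sum_{k,j}(t_k-1)H_0(X_{k,j})$ | $u_0^*$ |
| Rényi orders involved | $0$ | $1$ and $\frac{t_l-t_k}{t_l-t_k+1}$ for $l\le k$ |

Three questions remain. First, our shares have a fixed length outside an event of very small probability, on which they are longer. We have not determined the optimum when the worst-case length is charged. Second, the construction uses the independence of the secrets, and the correlated case is open. Third, the scheme is nonlinear and we make no claim about its running time. An efficient version would be useful, as would the true order of the excess in (10).

## Appendix A: Proofs for problem formulation

### A. Proof of Lemma 2

For $a<N$, the layer $\lambda_a$ is the average of $I(P_i;P_{i'}|P_A)$ over $|A|=a-1$ and distinct $i,i'\notin A$. The layer $\lambda_N$ is the average of $H(P_i|P_{[N]\setminus\{i\}})$. So all layers are non-negative.

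Let $t=t_k$ and $|A|=t-1$. The secret $S_{k,j}$ is a function of $(P_A,P_i)$ for every $i\notin A$. Each term in the average for $\lambda_t$ is therefore at least the corresponding $H(S_{k,j}|P_A)$, which proves (6).

By (5), the left side of (7) equals $h_t-t(h_{t+1}-h_t)$. If $t=N$, then (7) follows from decodability. Otherwise let $|B|=t$, $c\notin B$ and $W=\mathcal S_{[k:K]}$. Since any $t$ shares determine $W$,
$$H(P_B)-H(W)=H(P_B|W)\ge\sum_{i\in B}H(P_i|P_{B\setminus\{i\}},P_c,W)=\sum_{i\in B}H(P_i|P_{B\setminus\{i\}},P_c).$$
Averaging over $B$ and $c$ gives $h_t-H(W)\ge t(h_{t+1}-h_t)$, which is (7).

### B. Proof of Lemma 3

Let $(i_l,\hat p_l)$ be the tilt of level $l$, and put
$$f_l=\frac{\hat p_l(S_{l,i_l})}{p_{l,i_l}^L(S_{l,i_l})}.$$
Let $\mathsf Q_{K+1}$ be the scheme, let $\mathsf Q_l=f_l\mathsf Q_{l+1}$ for $l=K,\dots,1$, and let $\mathsf Q=\mathsf Q_1$.

The secrets are independent in the scheme, so each $\mathsf Q_l$ is a probability distribution with independent secrets. Under $\mathsf Q$, the secret $S_{l,i_l}$ has law $\hat p_l$, and the untilted secrets keep their laws. This proves item 1. Reweighting does not enlarge the support, so the decoders of the scheme remain valid under every $\mathsf Q_l$.

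Fix $l$ and a set $A$ of size $t_l-1$. The shares $P_A$ determine $\mathcal S_{[l+1:K]}$, so $f_{l+1}\cdots f_K$ is a function of $P_A$. The weak secure condition then gives the following fact.

$(*)$ Under $\mathsf Q_{l+1}$, each $S_{l,j}$ has law $p_{l,j}^L$ and is independent of $P_A$.

In particular, the conditional mean of $f_l$ given $P_A$ under $\mathsf Q_{l+1}$ is $1$. Hence $\mathsf Q_l$ and $\mathsf Q_{l+1}$ agree on any $t_l-1$ shares. Applying this for $l=1,\dots,k$ proves item 3, since there $\mathsf Q_{k+1}$ is the scheme.

It also follows that $\mathsf Q$ and $\mathsf Q_l$ agree on any $t_l$ shares, and hence on $(P_A,\mathcal S_l)$. So we may compute $H_{\mathsf Q}(S_{l,j}|P_A)$ under $\mathsf Q_l$.

For $j=i_l$, reweighting by a function of $S_{l,j}$ preserves the independence in $(*)$. Thus $H_{\mathsf Q}(S_{l,j}|P_A)=H(\hat p_l)$.

For $j\ne i_l$, both $S_{l,j}$ and $P_A$ have the same marginals under $\mathsf Q_l$ as under $\mathsf Q_{l+1}$, and they are independent under $\mathsf Q_{l+1}$. Their mutual information under $\mathsf Q_l$ is therefore the divergence between their two joint laws. By data processing,
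$$I_{\mathsf Q}(S_{l,j};P_A)\le D(\mathsf Q_l\|\mathsf Q_{l+1})=D(\hat p_l\|p_{l,i_l}^L).$$
These estimates hold for every $A$, so (4) and (6) give item 2.

### C. Proof of Lemma 4

Let $\mathcal W$ be the space of triples $(U,f,g)$, where $U\in\mathbb F^u$, $f$ is a polynomial of degree less than $t$ with coefficients in $\mathbb F^x$, and $g$ is a polynomial of degree less than $t-1$ with coefficients in $\mathbb F^y$. Put $Y_i=(f(i),g(i))$. By interpolation, the map from $\mathcal W$ to $(U,Y_A)$ is injective for $|A|=t$. For $|A|=t-1$ it is onto, and its kernel $\mathcal W_A$ has dimension $x$.

The input space has the same dimension as $\mathcal W$. Choose a uniformly random linear map $M$ from $\mathcal W$ to the input space. The $Z_j$-component of $M$, restricted to $\mathcal W_A$, is a uniformly random $\ell_j\times x$ matrix.

A uniformly random matrix over $\mathbb F$ fails to have full rank with probability less than $1/(q-1)$. Including $M$ itself, we have at most $1+2^{N-1}|\mathcal T|\le q-1$ matrices. So for some $M$ they all have full rank.

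Use $M^{-1}$ to map the input to $(U,f,g)$. Item 1 follows from injectivity. For $|A|=t-1$, the map to $(U,Y_A,Z_j)$ has rank $\dim\mathcal W-x+\min(x,\ell_j)$, and its target has dimension $\dim\mathcal W-x+\ell_j$. This proves item 2.

### D. Proof of Lemma 5

Write $\|\cdot\|$ for the maximum norm. For a function $g$, push the signed measure $\mu(\tilde w)\omega(e)(1+g(\tilde w,e))$ forward to the rewritten blocks $w_G$. Let $\varphi_G^g$ be the density of the result with respect to $\rho_G$.

First take $g=0$ and $G\in\mathcal D$, and condition on the positions $l=(l_b)_{b\in G}$. The density $\theta_l$ of $W_G$ is obtained from $\mu_G/\rho_G$ by averaging out the letters at these positions under $\rho$. Thus $\theta_l$ does not depend on those letters, and $|\theta_l-1|\le\epsilon$. It follows that $\|\varphi_G^g-1\|\le\epsilon+2\|g\|$ for every $g$.

Start from $g=0$ and treat the nonempty sets of $\mathcal D$ in order of non-decreasing size. We maintain two properties: $\sum_e\omega(e)g(\tilde w,e)=0$ for every $\tilde w$, and $\varphi_G^g=\nu_G/\rho_G$ for the empty set and every treated set $G$.

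Let $G$ be the next set, and put $f=\nu_G/\rho_G-\varphi_G^g$. Then $\|f\|\le2(\epsilon+\|g\|)$. Let $\mathbb E_{b,a}$ be the operator that averages out letters $a+1,\dots,n_b$ of block $b$ under $\rho$. These operators commute, and $\mathbb E_{b,n_b}$ is the identity. All proper subsets of $G$ already have the correct marginals, so $\mathbb E_{b,0}f=0$ for each $b\in G$. Telescoping in every block gives
$$f=\sum_lf_l,\qquad f_l=\prod_{b\in G}(\mathbb E_{b,l_b}-\mathbb E_{b,l_b-1})f.$$
We have $\|f_l\|\le2^v\|f\|$. For each $b\in G$, the function $f_l$ has mean zero in letter $l_b$ of block $b$.

Add to $g$ the function
$$g_G(\tilde w,e)=\Big(\prod_{b\in G}n_b\Big)\frac{f_l(w_G)}{\theta_l(w_G)},$$
where $l$ lists the positions chosen by $e$ in $G$, and $w$ is the rewritten word. Each $l$ has probability $1/\prod_{b\in G}n_b$. Hence $\varphi_G^g$ increases by $\sum_lf_l=f$, and the marginal on $G$ becomes correct.

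For each $b\in G$, the function $g_G$ has mean zero in $c_b$ when $\tilde w$ and the other components of $e$ are fixed. So the first property is preserved, and no marginal on a set $G'\not\supseteq G$ changes. No previously treated set contains $G$, so the second property is preserved too.

Finally, $\|g_G\|\le4(2n)^v(\epsilon+\|g\|)$. Each step therefore multiplies $\epsilon+\|g\|$ by at most $(2n)^{v+3}$. There are fewer than $2^v$ steps, so at the end $\|g\|\le(2n)^\gamma\epsilon\le1/2$. In particular, $\omega(1+g)$ is a conditional probability distribution.

## Appendix B: Proofs for (average) information ratio

### A. Proof of Lemma 6

For $l\le k$, choose a tilt that attains $F_l(\beta_l)$ in Lemma 1. For $l>k$, choose a trivial tilt. Let $\lambda_a$ be the layers of the distribution $\mathsf Q$ of Lemma 3. Items 2 and 3 of that lemma give the assertions about $\lambda_{t_l}$ and $h_b$. The inequality $u\ge0$ is clear for $k=K$, and otherwise follows from (7) at level $k+1$.

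For $l\le k$, bound (7) under $\mathsf Q$ reads
$$\hat s_l+\dots+\hat s_k\le\frac1L\Big(u+\sum_{t_k\le a\le t_l}a\lambda_a\Big).$$
Multiply this by $L(\beta_l-\beta_{l-1})\ge0$ and sum over $l\in[k]$. Writing $\kappa(a)$ for the number of indices $l$ with $t_l\ge a$, we obtain
$$L\sum_{l\in[k]}\beta_l\hat s_l\le\beta_ku+\sum_{a\ge t_k}a\beta_{\kappa(a)}\lambda_a.$$
We have $a\beta_{\kappa(a)}\le1$ and $\kappa(t_l)=l$. Therefore
$$r+\beta_ku\ge L\sum_{l\in[k]}\beta_l\hat s_l+\sum_{a\ge t_k}(1-a\beta_{\kappa(a)})\lambda_a\ge L\sum_{l\in[k]}\big[\beta_l\hat s_l+(1-t_l\beta_l)\hat m_l\big].$$
By the choice of the tilts, this is (8).

### B. Proof of Lemma 7

Write $t=t_k$, $r=V_k(u)$ and $r'=V_{k-1}(u')$. The solution of (9) is
$$x=u'+(t-1)r'-u-(t-1)r+\hat s,\qquad y=r-r'-x.$$
The definition of $u'$ gives $x\ge\hat m$, with equality if $u'>0$.

Let $(\beta_1,\dots,\beta_{k-1})$ attain $V_{k-1}(u')$. Extend it to a vector in $\mathcal B_k$ by taking $\beta_k=\beta_{k-1}$ if $u'>0$, and $\beta_k=1/t$ if $u'=0$. In both cases,
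$$\beta_ku'=\beta_{k-1}u'\qquad\text{and}\qquad(1-t\beta_k)\hat m=(1-t\beta_k)x.$$
By (2) and Lemma 1,
$$r\ge r'+\beta_k(u'+\hat s-u)+(1-t\beta_k)x=r'+x+(t-1)\beta_ky.$$
Thus $y\ge(t-1)\beta_ky$. Since $(t-1)\beta_k<1$, we get $y\ge0$.

### C. Proof of Lemma 8

A function of $L$ is *negligible* if it is $O(L^{-c})$ for every $c$. Implied constants depend only on $(N,\mathcal T,\mathbf p)$. Put $\Delta=\lceil\sqrt L\log L\rceil$. The proof has five parts.

**1) Cells.** For a source $X$ with law $p$, partition $\mathcal X^L$ into type classes. As in Elias's method [15], split each class into sets whose sizes are powers of $q$, according to the base-$q$ expansion of its size. We call these sets *cells*. There are $L^{O(1)}$ cells, and $p^L$ is constant on each of them.

For a cell $C$, write $|C|=q^{\ell(C)}$ and $p^L(C)=q^{-d(C)}$, and identify $C$ with $\mathbb F^{\ell(C)}$. The uniform distribution on $C$ has entropy $\ell(C)$ and divergence $d(C)$ from $p^L$.

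A cell is *long* if $\ell(C)>LH(X)+\Delta$. A sequence in a long cell satisfies $-\log p^L>LH(X)+\Delta$. By Hoeffding's inequality [16], a sum of $L$ i.i.d. bounded variables exceeds its mean by $\Delta$ with probability at most $\exp(-\Omega(\Delta^2/L))$. So the long cells have negligible total probability.

A tuple $\mathbf C=(C_1,\dots,C_{|T_k|})$ of cells for level $k$ is *admissible* if at most one of its cells is long. If $C_i$ is long, assign to $\mathbf C$ the tilt $(i,\hat p)$ with $\hat p$ uniform on $C_i$. If no cell is long, assign a trivial tilt.

**2) Lengths.** Consider admissible tuples $\mathbf C_K,\mathbf C_{K-1},\dots$, one for each level. Start from $\bar u_K=0$. Applying Lemma 7 to $\bar u_k$ and the load of $\mathbf C_k$ gives real numbers $\bar u_{k-1}$, $\bar x_k$ and $\bar y_k$. Put $\Delta'=2|\mathcal T|\Delta+2$, and define the integers
$$x_k=\lceil L\bar x_k\rceil+2|\mathcal T|\Delta,\qquad y_k=\lceil L\bar y_k\rceil,$$
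$$u_K=0,\qquad u_{k-1}=u_k+t_kx_k+(t_k-1)y_k-\sum_j\ell(C_j),$$
$$r_K=\lceil LV_K(0)\rceil+K\Delta',\qquad r_{k-1}=r_k-x_k-y_k,$$
where the $C_j$ are the cells of $\mathbf C_k$. The numbers $u_k$ and $r_k$ depend only on the *history* $(\mathbf C_K,\dots,\mathbf C_{k+1})$.

If $(\hat s,\hat m)$ is the load of $\mathbf C_k$, then $\sum_j\ell(C_j)\le L\hat s+|\mathcal T|\Delta$. So (9) gives, by downward induction,
$$u_k\ge L\bar u_k\ge0,\qquad k\Delta'\le r_k-LV_k(\bar u_k)\le K\Delta'+1.$$
In particular, $0\le r_0=O(\Delta)$. Since $\sum_k(x_k+y_k)\le r_K$, all these integers are $O(L)$, uniformly over histories. From $\bar x_k\ge\hat m$ and (4) we also obtain
$$\ell(C_j)\le x_k\quad\text{if no }C_i\text{ with }i\ne j\text{ is long},\tag{12}$$
$$\ell(C_j)-x_k\le d(C_i)-\Delta\quad\text{if }C_i\text{ is long and }j\ne i.\tag{13}$$

**3) The inductive claim.** Put $t_0=N+1$. We prove the following for $k=0,\dots,K$.

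*Claim.* For every negligible $\epsilon$ there is a negligible $\epsilon'>0$ such that the following holds for all large $L$. Fix any history $(\mathbf C_K,\dots,\mathbf C_{k+1})$ and any law $\pi$ on $\mathbb F^{u_k}\times(\mathbb F^{r_k})^N$ that is $\epsilon$-close to uniform. Then there is a joint distribution of $U\in\mathbb F^{u_k}$, strings $R_1,\dots,R_N\in\mathbb F^{r_k}$, secrets $\mathcal S_{[k]}$ and labels $J_1,\dots,J_k$ with properties (a)–(e) below. Here the *view* of a set $A$ consists of $U$, $R_A$ and the labels $J_l$ with $t_l\le|A|$.

- (a) If $|A|<t_k$, then $(U,R_A)$ has the same law as under $\pi$.
- (b) If $l\in[k]$ and $|A|\ge t_l$, then the view of $A$ determines $\mathcal S_l$.
- (c) If $l\in[k]$ and $|A|<t_l$, then each $S_{l,j}$ has law $p_{l,j}^L$ and is independent of the view of $A$.
- (d) The law of $\mathcal S_{[k]}$ is pointwise at most $1+\epsilon'$ times the prescribed product law.
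- (e) Each $J_l$ lies in a fixed set of size $L^{O(1)}$ and specifies an admissible tuple $\mathbf C_l$. With probability at least $1-\epsilon'$, none of these tuples has a long cell. The tuple $R_{[N]}$ lies in a set that depends only on the history and the labels, and has size at most $q^{D_k}$, where
$$D_k=Nr_0+\sum_{l\in[k]}\big(t_lx_l+(t_l-1)y_l\big).$$

For $k=0$, it suffices to draw $(U,R_{[N]})$ from $\pi$.

**4) The inductive step.** Let $k\ge1$. We first define an *ideal experiment*, in which levels $1,\dots,k-1$ are replaced by uniform symbols.

Draw $\tilde S=(\tilde S_j)_j$ from $\prod_jp_{k,j}^L$, conditioned on its tuple of cells $\mathbf C_k$ being admissible. Given $\mathbf C_k$, the $\tilde S_j$ are independent uniform vectors in $\mathbb F^{\ell(C_j)}$. Draw $U'\in\mathbb F^{u_{k-1}}$ and $R_1',\dots,R_N'\in\mathbb F^{r_{k-1}}$ uniformly and independently. Apply the map of Lemma 4, with $x=x_k$ and $y=y_k$, to $(\tilde S,U')$. Call the output $(\tilde U,Y_1,\dots,Y_N)$, and put $\tilde R_i=(Y_i,R_i')$.

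Let $\mu$ be the law of the word with blocks $\tilde U,\tilde R_1,\dots,\tilde R_N$ and the $\tilde S_j$. The block $\tilde U$ is omitted if $u_k=0$. The block lengths $u_k$, $r_k$ and $L$ do not depend on $\mathbf C_k$. Put
$$\rho=\text{uniform}\times\prod_jp_{k,j}^L,\qquad \nu=\pi\times\prod_jp_{k,j}^L.$$
Let $\mathcal D$ consist of the sets of blocks that contain at most $t_k-1$ of the $\tilde R_i$ and at most one of the $\tilde S_j$.

We check that $\mu_G$ is negligibly close to $\rho_G$ for $G\in\mathcal D$. It suffices to consider $(\tilde U,\tilde R_A,\tilde S_j)$ with $|A|=t_k-1$. At a point where $\tilde S_j$ lies in the cell $C_j$, the ratio $\mu_G/\rho_G$ equals
$$\frac1{\Pr[\text{admissible}]}\sum_{\mathbf C}\psi_{\mathbf C}\prod_{i\ne j}p_{k,i}^L(C_i).$$
The sum is over admissible tuples whose $j$-th cell is $C_j$. The factor $\psi_{\mathbf C}$ is the density of $(\tilde U,\tilde R_A,\tilde S_j)$ given $\mathbf C$, with respect to the uniform law. By Lemma 4, $0\le\psi_{\mathbf C}\le q^{(\ell(C_j)-x_k)^+}$, and $\psi_{\mathbf C}=1$ if $\ell(C_j)\le x_k$.

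The tuples in which no $C_i$ with $i\ne j$ is long are all admissible. By (12) they have $\psi_{\mathbf C}=1$, so their contribution to the sum is negligibly close to $1$. By (13), the remaining tuples contribute at most
$$\sum_{i\ne j}\ \sum_{C_i\text{ long}}q^{-d(C_i)}\big(1+q^{d(C_i)-\Delta}\big).$$
This is negligible, because the long cells have negligible probability and there are only $L^{O(1)}$ of them. The probability of admissibility is negligibly close to $1$ as well. These estimates do not depend on the history.

The number of blocks is bounded and their lengths are $O(L)$. So Lemma 5 applies for large $L$, with $\|g\|$ negligible. Call the rewritten word $(U,R_{[N]},\mathcal S_k)$. Let the label $J_k$ record:

- the tuple $\mathbf C_k$ and all rewritten positions;
- the new letter in each secret block;
- the difference between the new and the old letter in each of the other blocks.

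There are $L^{O(1)}$ possible labels. The secrets $\mathcal S_k$ are a function of $(\tilde S,J_k)$. Moreover, for every $A$,
$$(U,R_A)\ \text{is a function of}\ (\tilde S,J_k,U',R_A').\tag{14}$$

Under $\omega$, the recorded differences are uniform, and the recorded rewrite is independent of the original word. Let $\pi'$ be the conditional law of $(U',R_{[N]}')$ given $(\tilde S,J_k)$ in the ideal experiment. It follows that $\pi'$ is proportional to $1+g$ times the uniform law. Hence $\pi'$ is $4\|g\|$-close to uniform.

Now define the *real experiment*. Draw $(\tilde S,J_k)$ with the same law as in the ideal experiment. Given this pair, draw $U'$, $R_{[N]}'$, $\mathcal S_{[k-1]}$ and $J_{[k-1]}$ from the Claim for $k-1$, applied to the extended history and the law $\pi'$. Compute $U$, $R_{[N]}$ and $\mathcal S_k$ by the same functions as before. We verify the five properties.

*Property (a), and (c) for $l=k$.* Let $|A|<t_k$. By (a) for $k-1$, the tuple $(\tilde S,J_k,U',R_A')$ has the same law in the two experiments. By (14), so does $(U,R_A,S_{k,j})$. By Lemma 5, this law is the corresponding marginal of $\pi\times p_{k,j}^L$. The view of $A$ contains no label, so both assertions follow.

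*Property (c) for $l<k$.* Let $|A|<t_l$. Given any value of $(\tilde S,J_k)$, the secret $S_{l,j}$ has law $p_{l,j}^L$ and is independent of the view of $A$ at stage $k-1$. It is therefore independent of that view and $(\tilde S,J_k)$ together. By (14), these determine the view at stage $k$.

*Property (b).* A set with $|A|\ge t_k$ knows $J_k$. It subtracts the recorded differences to obtain $(\tilde U,\tilde R_A)$, and splits $\tilde R_i$ into $Y_i$ and $R_i'$ using $\mathbf C_k$. By Lemma 4 it recovers $(\tilde S,U')$. It now knows $\mathcal S_k$, the law $\pi'$ and its view at stage $k-1$. The induction hypothesis gives the other levels.

*Property (d).* The law of $\tilde S$ is at most $\prod_jp_{k,j}^L/\Pr[\text{admissible}]$, and a rewrite drawn from $\omega$ preserves $\prod_jp_{k,j}^L$. So the law of $\mathcal S_k$ is at most $(1+\|g\|)/\Pr[\text{admissible}]$ times this product. Multiply by the bound for $\mathcal S_{[k-1]}$, which holds given any value of $(\tilde S,J_k)$.

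*Property (e).* The tuple $\mathbf C_k$ has a long cell with negligible probability. Given $J_k$, the tuple $R_{[N]}$ is determined by $Y_{[N]}$ and $R_{[N]}'$. By the proof of Lemma 4, $Y_{[N]}$ lies in a code of dimension $t_kx_k+(t_k-1)y_k$ that is fixed by the history and $\mathbf C_k$. The induction hypothesis gives the rest, and the Claim is proved.

**5) The scheme.** Apply the Claim with $k=K$ and $\pi$ uniform. Here $U$ is empty. In the *main mode*, participant $i$ receives $R_i$ and, for each $l$, a Shamir share of $J_l$ with threshold $t_l$. These sharings use independent randomness.

The shares of a set determine its view, and they can be generated from that view with fresh randomness. So (b) and (c) hold for the shares themselves.

It remains to correct the joint law $p'$ of the secrets in the main mode. Let $p$ be the prescribed product law. By (d),
$$p=(1-\eta)p'+\eta p'',\qquad \eta=\frac{\epsilon'}{1+\epsilon'},$$
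for some probability distribution $p''$.

Any $t_k-1$ shares determine $\mathcal S_{[k+1:K]}$. So under $p'$, the law of $(S_{k,j},\mathcal S_{[k+1:K]})$ is $p_{k,j}^L$ times the law of $\mathcal S_{[k+1:K]}$. This condition is linear in the distribution, and it also holds for $p$. Hence it holds for $p''$.

In the *reserve mode*, draw the secrets from $p''$ and share each $\mathcal S_k$ by an independent Shamir scheme with threshold $t_k$. Any $t_k-1$ shares can then be generated from $\mathcal S_{[k+1:K]}$ with fresh randomness. They are therefore independent of each $S_{k,j}$.

Use the main mode with probability $1-\eta$ and the reserve mode otherwise, and append the mode to every share. The secrets now have exactly the law $p$, and decoding is exact. In each mode, $S_{k,j}$ has the same law $p_{k,j}^L$ and is independent of any $t_k-1$ shares. So the weak secure condition holds exactly. The dealer draws the shares from this joint distribution conditioned on the given secrets.

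A share has $r_K+O(\log L)$ symbols in the main mode and $O(L)$ symbols in the reserve mode. Since $\eta$ is negligible, (10) follows.

For (11), we use (e). We always have $D_K=O(L)$. If no cell is long, then all tilts are trivial and $\bar u_k=u_k^*$ for every $k$. The second equation of (9) then telescopes to
$$D_K=L\Big(u_0^*+\sum_ks_k\Big)+O(\Delta).$$
The labels and their shares add $O(\log L)$ to $H(P_{[N]})$. Long cells and the reserve mode add $o(1)$. Since $H(\mathcal S_{[K]})=L\sum_ks_k$, this proves (11).

## Appendix C: Proof for (average) randomness ratio

We prove Lemma 9. For the given scheme, put $c_k=h_{t_k-1}-L\sum_{l>k}s_l$. We show by downward induction on $k$ that
$$c_k\ge L\big[u_k^*+(t_k-1)V_k(u_k^*)\big].\tag{15}$$

Choose $\beta\in\mathcal B_k$ attaining $V_k(u_k^*)$, and take $\lambda_a$, $u$ and $r$ from Lemma 6. By (5), $c_k=u+(t_k-1)r$. Put
$$\xi=u-Lu_k^*,\qquad \zeta=r-LV_k(u_k^*).$$
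Bound (8) says that $\zeta+\beta_k\xi\ge0$, and we must show that $\xi+(t_k-1)\zeta\ge0$.

If $\xi\ge0$, then $\xi+(t_k-1)\zeta\ge(1-(t_k-1)\beta_k)\xi\ge0$. This covers the base case $k=K$, since $u_K^*=0$.

Suppose that $\xi<0$. Then $\zeta\ge0$ and $u_k^*>0$, so $k<K$. Write $t=t_{k+1}$. Since $t<t_k$, Lemma 6 gives
$$u+(t-1)r+L\sum_{l>k}s_l\ \ge\ \sum_a\min(a,t-1)\lambda_a+\lambda_t\ \ge\ h_{t-1}+Lm_{k+1}.$$
Using the induction hypothesis, we obtain
$$\begin{aligned}u+(t-1)r&\ge c_{k+1}-Ls_{k+1}+Lm_{k+1}\\&\ge L\big[u_{k+1}^*+(t-1)V_{k+1}(u_{k+1}^*)-s_{k+1}+m_{k+1}\big]\\&=L\big[u_k^*+(t-1)V_k(u_k^*)\big].\end{aligned}$$
The last step is the equality in the definition of $\Phi_{k+1}$, which holds because $u_k^*>0$. Thus $\xi+(t-1)\zeta\ge0$. As $\zeta\ge0$ and $t<t_k$, this proves (15).

Finally, apply (5) and (6) to the layers of the scheme itself. They give $h_N\ge h_{t_1-1}+Lm_1$. Together with (15) for $k=1$,
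$$H(P_{[N]})-H(\mathcal S_{[K]})\ge L\big[u_1^*+(t_1-1)V_1(u_1^*)-s_1+m_1\big].$$
The left side is also non-negative. Since $\Phi_1(c)=c^+$, it is at least $Lu_0^*$.

## References

[1] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[2] C. Blundo, A. De Santis and U. Vaccaro, "On secret sharing schemes," *Inf. Process. Lett.*, vol. 65, 1998.

[3] A. De Santis and B. Masucci, "Multiple ramp schemes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[4] E. Karnin, J. Greene and M. Hellman, "On secret sharing systems," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[5] J. Herranz, A. Ruiz and G. Sáez, "New results and applications for multi-secret sharing schemes," *Des. Codes Cryptogr.*, vol. 73, 2014.

[6] J. Wu, N. Liu and W. Kang, "Multiple threshold schemes under the weak secure condition," arXiv:2312.05737, 2023.

[7] T. Guo, C. Tian, T. Liu and R. W. Yeung, "Weakly secure symmetric multilevel diversity coding," arXiv:2006.05839, 2020.

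[8] D. R. Stinson, "Something about all or nothing (transforms)," *Des. Codes Cryptogr.*, vol. 22, 2001.

[9] N. Nasr Esfahani and D. R. Stinson, "On security properties of all-or-nothing transforms," *Des. Codes Cryptogr.*, vol. 89, 2021.

[10] Y. Gu, S. Akao, N. Nasr Esfahani, Y. Miao and K. Sakurai, "On the information-theoretic security of combinatorial all-or-nothing transforms," arXiv:2202.10280, 2022.

[11] B. Rassouli, F. E. Rosas and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711, 2019.

[12] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, 1978.

[13] N. Alon, O. Goldreich and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inf. Process. Lett.*, vol. 88, 2003.

[14] R. Rubinfeld and N. Xie, "Robust characterizations of $k$-wise independence over product spaces and related testing results," *Random Struct. Algorithms*, vol. 43, 2013.

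[15] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, 1972.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
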